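# The Lock-in Criterion: Exact Conditions Under Arbitrary and Belief-Dependent Trust

Claude

*Autonomous unpublished manuscript*

## Abstract

When people and a language model learn from each other, old evidence circulates and is counted many times. Qiu, He, Chugh and Kleiman-Weiner (2025) model this with a fixed trust matrix. They show that a false belief is locked in if its spectral radius exceeds 1, and that everyone learns if it is below 1. We give a necessary and sufficient condition for every sequence of non-negative trust matrices, agent by agent. For stationary random trust, it reduces to the sign of a Lyapunov exponent, with learning in the critical case. We then let trust depend arbitrarily on past observations and beliefs. For almost every value of the truth, a self-amplifying loop forces a false consensus whenever disagreement falls below an explicit iterated-logarithm threshold, whose constant is optimal. In well-mixed groups, one series decides between learning and lock-in under every trust rule.

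## 1 Introduction

**Feedback Loops Under Fixed Trust.** A large language model (LLM) is trained on the beliefs of its users, who then treat its answers as independent evidence. Qiu et al. (2025) describe this loop with Gaussian agents and a non-negative trust matrix $W$. Their main result, Theorem 3.2, says that some agent fails to learn when $\rho(W)>1$, and that all agents learn when $\rho(W)<1$. Their Theorem B.1 extends the failure to deterministic, slowly varying, primitive matrices with spectral radii bounded away from 1.

**Trust That Responds to Beliefs.** Real trust is not scheduled in advance. Users check a model against their own experience, and developers reweight training data after inspecting it. Can such adjustments steer a self-amplifying loop to the truth? Beliefs are then non-linear functions of the noise, so a variance calculation does not answer the question. We make the following contributions.

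- **An Exact Criterion (§3).** We characterize lock-in for all trust sequences, with no assumption of connectivity, boundedness or slow variation.

  > **The Lock-in Criterion.** When trust is independent of the observations, some agent fails to learn if and only if the equation $u_t=u_{t+1}W(t)$ has a non-zero, non-negative solution with $\sum_t t|u_t|<\infty$.

- **A Sharp Diversity Threshold (§3).** When trust depends on the data, a population can learn despite such a solution, but only by preserving disagreement. We determine how much is needed, including the constant.
- **Stationary Trust (§4).** We identify the agents that learn under any stationary ergodic trust process with a logarithmic moment. For fixed $W$, this settles the case $\rho(W)=1$ and corrects one clause of the original theorem.
- **Belief-Dependent Trust (§5).** We give a series test that holds path by path under every trust rule, and apply it to the human-LLM network.

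## 2 Related Work

**Double Counting in Social Learning.** Repeated information drives persuasion bias (DeMarzo et al., 2003) and naive sequential learning (Dasaratha & He, 2020). For finite state spaces, Rahimian & Jadbabaie (2015, 2016) show that a spectral radius above 1 obstructs learning on a strongly connected graph, and they treat some deterministic weight schedules. Molavi et al. (2018) study log-linear rules on exogenous time-varying networks. Eger (2013) lets trust respond to past performance in a DeGroot model. We know of no earlier exact lock-in criterion that covers arbitrary data-dependent trust.

**Models of Human-AI Feedback.** Acemoglu et al. (2026) add an AI aggregator to a DeGroot network. Bos & Bosi (2026) derive a spectral stability condition for a fixed linear model of distortion. Huang et al. (2026) simulate a loop in which trust responds to model confidence. These works use different dynamics. For the present model, the strongest earlier results we know are those of Qiu et al. (2025).

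**Mathematical Tools.** Our backward equation extends the Perron-vector projection of Rahimian & Jadbabaie (2015). It is an unnormalized analogue of Kolmogorov's absolute probability sequences (Blackwell, 1945). The supercritical half of Theorem 4.1 adapts the record-time idea of Karlsson & Margulis (1999). Its critical half is related to results of Kesten (1975) and Dai (2013) on zero exponents.

Lemma A.2 is a variant of the iterated-logarithm lower bounds for time-uniform estimation (Farrell, 1964; Duchi & Haque, 2024), with an exceptional null set as in Le Cam (1953). The rule in Theorem 3.3(d) uses a confidence sequence (Darling & Robbins, 1967). Our contribution here is the reduction: steering an amplifying consensus to the truth would produce an estimator more accurate than these bounds allow.

## 3 Formal Model

### 3.1 Basic Setup

There are $N$ agents and an unknown $\mu\in\mathbb R$. At times $t\ge1$, agent $i$ observes $o_{i,t}\sim\mathcal N(\mu,\sigma_i^2)$, independently across agents and times. Put $\tau_i=\sigma_i^{-2}$ and $\tau=\sum_i\tau_i$. The agent's private belief has mean $\hat\mu_{i,t}=t^{-1}\sum_{s\le t}o_{i,s}$ and precision $p_{i,t}=t\tau_i$.

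We write $e_i$ for the $i$-th unit row vector, $|\cdot|$ for the $\ell^1$ norm of a vector, and $\|\cdot\|$ for the largest absolute row sum of a matrix.

### 3.2 Trust Rules and Transition Dynamics

Aggregate beliefs have means $\hat\nu_t$ and precisions $q_t$. They start at $\hat\nu_1=\hat\mu_1$, $q_1=p_1$, and follow the dynamics of Qiu et al. (2025):
$$q_{t+1}=p_{t+1}+W(t)q_t,\qquad \hat\nu_{t+1}\odot q_{t+1}=\hat\mu_{t+1}\odot p_{t+1}+W(t)(\hat\nu_t\odot q_t).\tag{1}$$
Here $W(t)=(w_{ij}(t))\in\mathbb R_{\ge0}^{N\times N}$, and $\odot$ is the entrywise product. Let $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(t,t)=I$.

Agent $i$ **learns** if $\hat\nu_{i,t}\to\mu$. (The original theorem is printed with $\hat\mu_{i,t}$, which converges to $\mu$ regardless of trust. Its proof concerns $\hat\nu_{i,t}$.)

A **trust rule** specifies each $W(t)$ as a measurable function of all observations up to time $t$ and an independent random seed $\zeta$. Neither the function nor the law of $\zeta$ depends on $\mu$.

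- The rule is **exogenous** if it uses only $\zeta$.
- It is **shift-invariant** if adding one constant to all observations leaves it unchanged. This includes exogenous rules, and rules based on precisions and differences of beliefs.

A statement holds for **typical $\mu$** if it holds outside a Lebesgue-null set that depends on the rule and is empty for shift-invariant rules.

**Example 3.1 (Human-LLM Dynamics).** Agent 1 is an LLM and agents $2,\dots,N$ are its users. The only non-zero entries of $W(t)$ are the model's trust $\lambda_{1,k}(t)$ in user $k$ and that user's trust $\lambda_{k,1}(t)$ in the model. A fact-checking user might lower $\lambda_{k,1}(t)$ when $|\hat\nu_{1,t}-\hat\mu_{k,t}|$ is large.

### 3.3 Conditions for Lock-in

**Definition 3.2 (Echoes and Forgetting).** An **echo** of a trust sequence is a sequence of non-negative row vectors $(u_t)_{t\ge1}$, not all zero, such that
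$$u_t=u_{t+1}W(t)\ \text{ for all }t,\qquad \sum_t t|u_t|<\infty.$$
Agent $i$ **forgets** if, for every fixed $s$,
$$m_i(t,s):=\frac{e_i\Phi(t,s)q_s}{q_{i,t}}\longrightarrow0\qquad(t\to\infty).$$

For a fixed matrix with $\rho(W)>1$ and left Perron vector $v$, the sequence $u_t=\rho(W)^{-t}v$ is an echo. The quantity $m_i(t,s)$ is the share of agent $i$'s confidence inherited from time $s$.

We measure diversity by $D_t$ and compare it with the scale $\ell_t$:
$$D_t=\max_i\hat\nu_{i,t}-\min_i\hat\nu_{i,t},\qquad \ell_t=\sqrt{\frac{2\log\log t}{\tau t}}\quad(t\ge3).$$
All proofs are in Appendix A.

**Theorem 3.3 (Echoes Characterize Collective Lock-in).**

**(a)** *For every sequence of non-negative matrices, all agents forget if and only if there is no echo. Under every trust rule, almost surely, every agent that forgets learns.*

**(b)** *Under an exogenous rule, almost surely, each agent learns if and only if it forgets. Hence all agents learn if and only if there is no echo.*

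**(c)** *Take any trust rule and typical $\mu$. Almost surely, if an echo exists and*
$$\limsup_{t\to\infty}D_t/\ell_t<2,$$
*then all $\hat\nu_{i,t}$ converge to a common limit different from $\mu$.*

**(d)** *The constant 2 is optimal. For every $N\ge2$, $R>1$ and $\epsilon>0$, there is a shift-invariant rule under which an echo always exists and $\rho(\Phi(t,s))=R^{t-s}$ for all $s\le t$. Yet, with probability at least $1-2^{1-N}-\epsilon$, all agents learn and $\limsup_t D_t/\ell_t=2$.*

Qiu et al. use diversity loss as an empirical sign of lock-in. Parts (c) and (d) make this link exact within their model. Once an echo is present, fresh evidence carries too little weight to correct the population directly. It can still help agents choose whom to trust, provided their opinions remain spread out enough to bracket the truth.

## 4 Stationary Trust

Let $(W(t))_{t\in\mathbb Z}$ be stationary, ergodic and independent of the observations, with $\mathrm E\log^+\|W(0)\|<\infty$. The matrices may be singular, reducible or zero. By the multiplicative ergodic theorem (Ruelle, 1979), the limits
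$$\gamma_i=\lim_{n\to\infty}\frac1n\log|e_iW(-1)\cdots W(-n)|\in[-\infty,\infty)$$
exist almost surely. They may be random. Their maximum is the top Lyapunov exponent $\gamma$, which is constant.

**Theorem 4.1 (Lock-in Under Stationary Trust).** *Agent $i$ learns with probability 1 if $\Pr[\gamma_i>0]=0$, and with probability 0 otherwise. In particular, all agents learn almost surely if and only if $\gamma\le0$.*

**Corollary 4.2 (Lock-in Under Fixed Trust).** *Let $W(t)=W$. Let $\rho_i$ be the spectral radius of $W$ restricted to the agents reachable from $i$ along positive entries, including $i$. Then agent $i$ learns with probability 1 if $\rho_i\le1$, and with probability 0 if $\rho_i>1$.*

Thus everyone learns at $\rho(W)=1$. The original theorem also asserts that all agents fail when $W$ is invertible and $\rho(W)>1$. This is false for $W=\mathrm{diag}(2,1/2)$, where agent 2 learns. The correct condition is $\min_i\rho_i>1$.

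## 5 Belief-Dependent Trust

### 5.1 A Series Test

A **chamber** is a sequence $(C_t)_{t\ge t_0}$ of non-empty sets of agents such that $w_{ij}(t)=0$ whenever $i\in C_{t+1}$ and $j\notin C_t$. It is **well mixed** if there are integers $B,K\ge1$ such that, for all $t\ge t_0$,
$$w_{ij}(t)\le K\quad(i\in C_{t+1}),\qquad \Phi(t+B,t)_{ij}\ge1/K\quad(i\in C_{t+B},\ j\in C_t).$$
Its **gain** is $G_t=\sum_{i\in C_t}|e_i\Phi(t,t_0)|$.

The basic example is a uniformly connected population, with $C_t=\{1,\dots,N\}$. Allowing $C_t$ to move covers periodic networks. The chamber and its constants may depend on the whole sample path.

**Theorem 5.1 (Gain Decides Lock-in Under Every Rule).** *Take any trust rule and typical $\mu$. Almost surely, every well-mixed chamber satisfies the following.*

- *If $\sum_t t/G_t=\infty$, then $\max_{i\in C_t}|\hat\nu_{i,t}-\mu|\to0$.*
- *If $\sum_t t/G_t<\infty$, then $\max_{i\in C_t}|\hat\nu_{i,t}-\nu_\infty|\to0$ for some $\nu_\infty\ne\mu$.*

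Unlike Theorem 3.3(c), this needs no hypothesis on diversity. It also contains Theorem B.1 of Qiu et al., as shown in §A.4.

**Corollary 5.2 (Lock-in in Human-LLM Interaction).** *In Example 3.1, let any rule choose the trust parameters in $[L,U]$, where $0<L\le U<\infty$. Put*
$$g(t)=\sum_{k=2}^N\lambda_{1,k}(t+1)\lambda_{k,1}(t),\qquad S_r=\sum_{n\ge1}\frac{n}{\prod_{j=0}^{n-1}g(r+2j)}\quad(r=1,2).$$
*For typical $\mu$, almost surely, all agents learn if $S_1=S_2=\infty$, and no agent learns otherwise.*

Qiu et al. leave open how fact-checking interacts with the loop. When it acts by adjusting trust within $[L,U]$, it prevents lock-in exactly when it lowers the round-trip gain enough for both series to diverge. For example, if $g(t)=1+c/t$ with $c\ge0$, lock-in occurs exactly when $c>4$.

The individual spectral radii do not decide the outcome. Take $N=3$, $a=10$ and $b=1/100$, and let $(\lambda_{1,2},\lambda_{2,1},\lambda_{1,3},\lambda_{3,1})$ alternate between two values.

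- With $(a,a,b,b)$ and $(b,b,a,a)$, we have $\rho(W(t))>10$ but $g=1/5$, so everyone learns.
- With $(a,b,b,a)$ and $(b,a,a,b)$, we have $\rho(W(t))<1/2$ but $g>100$, so nobody learns.

### 5.2 Safe Sets of Trust Matrices

For a non-empty bounded set $\mathcal W$ of non-negative matrices, the joint spectral radius is $\hat\rho(\mathcal W)=\lim_n\sup_{A_k\in\mathcal W}\|A_n\cdots A_1\|^{1/n}$.

**Corollary 5.3 (Learning Under Every Rule).** *All agents learn almost surely under every $\mathcal W$-valued rule if and only if $\hat\rho(\mathcal W)\le1$.*

## 6 Limitations

**Exceptional Truths.** The null set in Theorem 3.3(c) cannot be removed. A rule can steer toward a hard-coded value that happens to be correct (§A.2).

**Poorly Mixed Networks.** Under data-dependent trust, we do not classify the paths that have an echo, retain diversity at or above the threshold, and are not well mixed. Theorem 3.3(d) shows that learning can occur there. Its rule uses pooled observations, so it proves sharpness without giving a decentralized protocol.

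**Scope.** The results concern the model (1) and make no empirical claim. Our proofs of Theorem 3.3(c) and Theorem 5.1 use Gaussian noise.

## 7 Conclusion

The spectral-radius threshold is a special case of a criterion valid for all trust sequences: the existence of an echo. In well-mixed groups, no data-dependent choice of trust escapes this criterion for typical $\mu$. Elsewhere, escape requires $\limsup_t D_t/\ell_t\ge2$, and this amount of diversity can suffice.

## Impact Statement

Within the model, lock-in can be prevented by reducing amplification or by preserving and using disagreement. Applying either to deployed systems would require empirical validation.

## References

- Acemoglu, D., Lin, T., Ozdaglar, A., and Siderius, J. How AI aggregation affects knowledge. arXiv:2604.04906, 2026.
- Berger, M. A. and Wang, Y. Bounded semigroups of matrices. *Linear Algebra Appl.* 166, 1992.
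- Blackwell, D. Finite non-homogeneous chains. *Ann. Math.* 46, 1945.
- Bos, O. and Bosi, S. AI contagion in social networks. arXiv:2606.15206, 2026.
- Dai, X. Finer filtration for matrix-valued cocycle based on Oseledec's multiplicative ergodic theorem. arXiv:1308.6111, 2013.
- Darling, D. A. and Robbins, H. Confidence sequences for mean, variance, and median. *PNAS* 58, 1967.
- Dasaratha, K. and He, K. Network structure and naive sequential learning. *Theoretical Economics* 15, 2020.
- DeMarzo, P., Vayanos, D., and Zwiebel, J. Persuasion bias, social influence, and unidimensional opinions. *Q. J. Econ.* 118, 2003.
- Duchi, J. and Haque, S. An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794, 2024.
- Eger, S. (Failure of the) wisdom of the crowds in an endogenous opinion dynamics model with multiply biased agents. arXiv:1309.3660, 2013.
- Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35, 1964.
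- Huang, T., Liu, E., Chong, J., Yin, E., and Zhao, W. Provenance-aware belief updating in human-AI feedback loops. arXiv:2610.13008, 2026.
- Jungers, R. *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.
- Karlsson, A. and Margulis, G. A multiplicative ergodic theorem and nonpositively curved spaces. *Comm. Math. Phys.* 208, 1999.
- Kesten, H. Sums of stationary sequences cannot grow slower than linearly. *Proc. AMS* 49, 1975.
- Le Cam, L. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. Calif. Publ. Statist.* 1, 1953.
- Molavi, P., Tahbaz-Salehi, A., and Jadbabaie, A. A theory of non-Bayesian social learning. *Econometrica* 86, 2018.
- Qiu, T. A., He, Z., Chugh, T., and Kleiman-Weiner, M. The lock-in hypothesis: Stagnation by algorithm. *ICML*, 2025. arXiv:2506.06166.
- Rahimian, M. A. and Jadbabaie, A. Learning without recall: A case for log-linear learning. arXiv:1509.08990, 2015.
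- Rahimian, M. A. and Jadbabaie, A. Bayesian learning without recall. arXiv:1601.06103, 2016.
- Ruelle, D. Ergodic theory of differentiable dynamical systems. *Publ. Math. IHÉS* 50, 1979.

## A Mathematical Proofs

### A.1 Preliminaries

Put
$$\xi_s=p_s\odot(\hat\mu_s-\mu\mathbf 1),\qquad \eta_t=\sup_{s\ge t}\max_i|\hat\mu_{i,s}-\mu|.$$
By the law of the iterated logarithm, $\eta_t=O(\ell_t)$ almost surely. We work on this event throughout.

Unrolling (1) gives, for $s\le t$,
$$q_t=\Phi(t,s)q_s+\sum_{r=s+1}^t\Phi(t,r)p_r=\sum_{r=1}^t\Phi(t,r)p_r.\tag{2}$$
The same identities hold with $q\odot\hat\nu$ and $p\odot\hat\mu$ in place of $q$ and $p$. Hence $\hat\nu_{i,t}$ is a convex combination of the private means $\hat\mu_{j,r}$, $r\le t$, with total weight $m_i(t,s)$ on times $r\le s$. It follows that
$$|\hat\nu_{i,t}-\mu|\le\eta_1,\qquad |\hat\nu_{i,t}-\mu|\le m_i(t,s)\eta_1+\eta_s.\tag{3}$$

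For an echo $u$ and large $t$, define
$$Z(u)=\frac{\sum_s u_s\xi_s}{\sum_s u_sp_s},\qquad \bar\nu_t=\frac{u_t(q_t\odot\hat\nu_t)}{u_tq_t}.$$
Both series converge absolutely, since $|u_s\xi_s|\le\eta_s\,u_sp_s$. The number $\bar\nu_t$ is a convex combination of those $\hat\nu_{i,t}$ with $u_{i,t}>0$.

**Lemma A.1.** *We have $\bar\nu_t\to\mu+Z(u)$. If $Z(u)=0$, then $\bar\nu_t-\mu=o(\ell_t)$.*

*Proof.* Since $u_t\Phi(t,s)=u_s$, identity (2) gives
$$\bar\nu_t-\mu=\frac{\sum_{s\le t}u_s\xi_s}{\sum_{s\le t}u_sp_s}.$$
The denominator has a positive finite limit, which proves the first claim. If $Z(u)=0$, the numerator equals $-\sum_{s>t}u_s\xi_s$. Its absolute value is at most $\eta_t\sum_{s>t}u_sp_s=o(\ell_t)$. ∎

**Lemma A.2.** *Fix $n$. For each $t$, let $y_{1,t},\dots,y_{n,t}$ be real measurable functions of $(\zeta,o_1,\dots,o_t)$. For Lebesgue-almost every $\mu$, almost surely,*
$$\limsup_{t\to\infty}\ \min_j|y_{j,t}-\mu|/\ell_t\ge1/n.$$
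*If adding a constant to all observations adds the same constant to every $y_{j,t}$, this holds for every $\mu$.*

*Proof.* Draw $\mu\sim\mathcal N(0,1)$ independently of the seed and the noise. Let $\mathcal F_t=\sigma(\zeta,o_1,\dots,o_t)$. Given $\mathcal F_t$, the law of $\mu$ is $\mathcal N(b_t,v_t)$, where
$$v_t=(1+\tau t)^{-1},\qquad b_t=v_t\sum_i p_{i,t}\hat\mu_{i,t}.$$
Thus $|b_t-\mu|\le\eta_t+v_t|\mu|=O(\ell_t)$.

Take $t_k=k^k$ for $k\ge2$. Then $\log\log t_k\sim\log k$ and $t_{k+1}/t_k\to\infty$, so $b_{t_{k+1}}-\mu=o(\ell_{t_k})$. Fix $\theta\in(0,1)$ and consider
$$E_k=\Big\{\min_j|y_{j,t_k}-b_{t_{k+1}}|>\theta\ell_{t_k}/n\Big\}\in\mathcal F_{t_{k+1}}.$$

Given $\mathcal F_{t_k}$, the variable $b_{t_{k+1}}$ is Gaussian with variance $s_k^2=v_{t_k}-v_{t_{k+1}}\sim(\tau t_k)^{-1}$. The event $E_k$ fails only if this variable lies in a set determined by $\mathcal F_{t_k}$, of Lebesgue measure at most $2\theta\ell_{t_k}$. Among such sets, the interval centered at the mean has the largest probability. Therefore
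$$\Pr[E_k\mid\mathcal F_{t_k}]\ge\Pr\big[|\mathcal N(0,1)|>\theta\ell_{t_k}/s_k\big]=k^{-\theta^2+o(1)}.$$

These lower bounds have infinite sum. By Lévy's conditional Borel–Cantelli lemma, $E_k$ occurs infinitely often almost surely. So the limit superior is at least $\theta/n$. Let $\theta\uparrow1$ along a sequence and apply Fubini's theorem. Under the last hypothesis, the law of the process $(y_{j,t}-\mu)$ does not depend on $\mu$, so the conclusion holds for all $\mu$. ∎

Apply the lemma to $\mathrm{mid}_t=\frac12(\max_i\hat\nu_{i,t}+\min_i\hat\nu_{i,t})$ with $n=1$, and to the aggregate means with $n=N$. Under a shift-invariant rule, these shift with the observations. Hence, for typical $\mu$, almost surely,
$$\limsup_t\frac{|\mathrm{mid}_t-\mu|}{\ell_t}\ge1,\qquad \limsup_t\frac{\min_i|\hat\nu_{i,t}-\mu|}{\ell_t}\ge\frac1N.\tag{4}$$
This event refers to no echo or chamber. We may therefore use it for all of them at once, even though they depend on the future.

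### A.2 Proof of Theorem 3.3

**Part (a).** An agent that forgets learns, by (3): let $t\to\infty$ and then $s\to\infty$.

Suppose $u$ is an echo, and choose $s$ with $u_s\ne0$. By (2), $u_tq_t\le Q:=\sum_r u_rp_r<\infty$. For all $t\ge s$,
$$0<u_sq_s=u_t\Phi(t,s)q_s=\sum_i u_{i,t}q_{i,t}\,m_i(t,s)\le Q\max_i m_i(t,s).$$
So some agent does not forget.

Conversely, suppose $m_i(t_k,s_0)\ge\epsilon>0$ along some $t_k\to\infty$. Put $u_s^{(k)}=e_i\Phi(t_k,s)/q_{i,t_k}$ for $s\le t_k$, and $u_s^{(k)}=0$ otherwise. Then
$$\sum_s u_s^{(k)}p_s=1,\qquad \sum_{s\le s_0}u_s^{(k)}p_s\ge\epsilon,\qquad u_s^{(k)}=u_{s+1}^{(k)}W(s)\quad(s<t_k).$$
Pass to a diagonal subsequence along which $u_s^{(k)}\to u_s$ for every $s$. The limit is non-negative, non-zero and satisfies the recursion. Fatou's lemma gives $\sum_s u_sp_s\le1$, so $u$ is an echo.

**Part (b).** Condition on the seed, so that the matrices are deterministic. Suppose agent $i$ does not forget. Take the times $t_k$ and the echo $u$ just constructed, which are now deterministic. Then
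$$\hat\nu_{i,t_k}-\mu=\sum_s u_s^{(k)}\xi_s\longrightarrow\sum_s u_s\xi_s,$$
because the terms with $s>S$ contribute at most $\eta_S$ in absolute value to either sum.

With all other observations fixed, the limit is an affine function of $o_{j,1}$ with slope $\tau_j\sum_s u_{j,s}$. This slope is positive for some $j$. Since $o_{j,1}$ is atomless and independent of the other observations, the limit is almost surely non-zero. So agent $i$ almost surely fails to learn.

**Part (c).** Let $u$ be an echo. Since $D_t\to0$, Lemma A.1 shows that all aggregate means converge to $\mu+Z(u)$. If $Z(u)=0$, then
$$|\mathrm{mid}_t-\mu|\le D_t/2+|\bar\nu_t-\mu|=D_t/2+o(\ell_t).$$
This contradicts the first bound in (4).

**Part (d).** Let $\Lambda=\mathrm{diag}(\tau_i)$. We take $W(t)=R\Lambda P(t)\Lambda^{-1}$, with $P(t)$ row-stochastic. Then $\rho(\Phi(t,s))=R^{t-s}$, and $q_t=h_t\Lambda\mathbf 1$ with $h_t=\sum_{s\le t}sR^{t-s}$. Moreover,
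$$m_i(t,1)=R^{t-1}/h_t\ge m_*:=\Big(\sum_{s\ge1}sR^{1-s}\Big)^{-1}>0.$$
By part (a), an echo always exists. With $\alpha_t=t/h_t\le tR^{1-t}$, the dynamics become
$$\hat\nu_{t+1}=(1-\alpha_{t+1})P(t)\hat\nu_t+\alpha_{t+1}\hat\mu_{t+1}.\tag{5}$$

*The intervals.* The pooled mean $\bar o_t=\tau^{-1}\sum_i\tau_i\hat\mu_{i,t}$ satisfies $\limsup_t|\bar o_t-\mu|/\ell_t=1$ almost surely. Choose increasing integers $n_k\ge3$ such that
$$\Pr\big[\exists t\ge n_k:\ |\bar o_t-\mu|>(1+1/k)\ell_t\big]\le2^{-k}.$$
For $n_k\le t<n_{k+1}$, let $J_t$ be the closed interval with center $\bar o_t$ and radius $(1+1/k)\ell_t+1/t$. Its length is $(2+o(1))\ell_t$. By Borel–Cantelli, almost surely, for all large $t$,
$$[\mu-1/t,\mu+1/t]\subseteq J_t\subseteq[\mu-1,\mu+1].\tag{6}$$

*The rule.* Fix $T\ge n_1$ so large that $2\alpha_{t+1}\le1/t-1/(t+1)$ for all $t\ge T$. Let $H_t=[\min_i\hat\nu_{i,t},\max_i\hat\nu_{i,t}]$. Set $P(t)=I$ if $t<T$, if $D_t=0$, or if $J_t\cap H_t=\emptyset$.

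Otherwise, let $z_{i,t}$ be the point of $J_t$ nearest to $\hat\nu_{i,t}$. It lies in $H_t$. Let row $i$ of $P(t)$ be the probability vector, supported on the first minimizer and the first maximizer of $\hat\nu_t$, for which $(P(t)\hat\nu_t)_i=z_{i,t}$. This rule is shift-invariant.

*The good event.* Let $\mathcal E_T$ be the event that $H_T\supseteq[\mu-1/T,\mu+1/T]$, that $\eta_T\le1$, and that (6) holds for all $t\ge T$. The errors $\hat\nu_{i,T}-\mu$ are independent centered Gaussians with variances at least $m_*^2\sigma_i^2$. Hence $\Pr[\mathcal E_T]\to1-2^{1-N}$ as $T\to\infty$.

On $\mathcal E_T$, we claim that $H_t\supseteq[\mu-1/t,\mu+1/t]$ for all $t\ge T$. If this holds at time $t$, then (6) gives $\max_i z_{i,t}\ge\mu+1/t$ and $\min_i z_{i,t}\le\mu-1/t$. By (5),
$$|\hat\nu_{i,t+1}-z_{i,t}|\le2\alpha_{t+1},$$
which gives the claim at time $t+1$.

Thus, on $\mathcal E_T$, every $\hat\nu_{i,t+1}$ lies within $2\alpha_{t+1}$ of $J_t$, and $J_t$ contains $\mu$. All agents therefore learn, and $\limsup_t D_t/\ell_t\le2$. By part (c), equality holds almost surely on $\mathcal E_T$. Taking $T$ large completes the proof. ∎

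*Remark.* Use $J_t=[\mu_0-1/t,\mu_0+1/t]$ instead. When $\mu=\mu_0$, the same argument gives learning and $D_t=O(1/t)$ with positive probability. So part (c) needs its exceptional set.

### A.3 Proofs of Theorem 4.1 and Corollary 4.2

**Step 1: A positive exponent prevents forgetting.** Choose $\delta>0$ with $\Pr[\gamma_i>\delta]>0$, and put $a(s,t)=|e_i\Phi(t,s)|$. Call $s<t$ a *record for $t$* if
$$a(r,t)\le\exp(-\delta(r-s))\,a(s,t)\qquad\text{for all }s\le r\le t.$$

Let $f(n)=\log a(-n,0)-\delta n$ and $F_n=\max_{0\le k\le n}f(k)$, so that $F_0=0$. If $F_k>F_{k-1}$, then $-k$ is a record for $0$. Also $f(k)\le f(k-1)+\log^+\|W(-k)\|$. Summing the increments of $F$ and using stationarity,
$$\mathrm EF_n\le\sum_{k=1}^n\mathrm E\big[\mathbf 1\{0\text{ is a record for }k\}\log^+\|W(0)\|\big].$$

Fatou's lemma gives $\liminf_n\mathrm EF_n/n\ge\mathrm E(\gamma_i-\delta)^+>0$. So the summands do not tend to zero. By dominated convergence, with positive probability $0$ is a record for infinitely many $k$. By ergodicity, almost surely some $s\ge1$ is a record for infinitely many $t$.

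For those $t$ we have $a(s,t)>0$, and
$$e_i\Phi(t,s)q_s\ge a(s,t)\min_j\tau_j,\qquad \sum_{r=s+1}^t e_i\Phi(t,r)p_r\le a(s,t)\sum_{r>s}\tau r\exp(-\delta(r-s)).$$
By (2), $m_i(t,s)$ is bounded away from zero along these times. Theorem 3.3(b) shows that agent $i$ almost surely fails to learn.

**Step 2: If $\gamma\le0$, there is no echo.** Define
$$M(t,s)=\sum_{r=s}^t\Phi(t,r)\Phi(t,r)^\top,\qquad \phi_s=\inf_{t>s}\log\frac{\det M(t,s)}{\det M(t,s+1)}.$$
We have $M(t,s)\succeq M(t,s+1)\succeq M(t,t)=I$. So $(\phi_s)$ is a non-negative stationary ergodic sequence. Telescoping at $t=0$ gives
$$\sum_{s=-n}^{-1}\phi_s\le\log\det M(0,-n)\le N\log\operatorname{tr}M(0,-n)=o(n),$$
where the last step uses $\gamma\le0$. By Birkhoff's theorem, $\mathrm E\phi_0=0$. Hence almost surely $\phi_s=0$ for all $s$.

If $X\succeq Y\succ0$, all eigenvalues of $Y^{-1/2}XY^{-1/2}$ are at least 1. Their product is then at least the largest of them, so
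$$\det X/\det Y\ge xXx^\top/xYx^\top\qquad(x\ne0).$$

Suppose $u$ is an echo with $u_s\ne0$. Then $u_t\ne0$ for $t>s$, and $u_tM(t,s)u_t^\top=\sum_{r=s}^t u_ru_r^\top$. Taking $x=u_t$ yields
$$\phi_s\ge\log\Big(1+\frac{u_su_s^\top}{\sum_{r>s}u_ru_r^\top}\Big)>0.$$
So almost surely there is no echo.

**Step 3: A single agent.** Suppose $\gamma_i\le0$ almost surely. Let
$$A_t=\Big\{j:\ \lim_n\tfrac1n\log|e_j\Phi(t,t-n)|\le0\Big\}.$$
Almost surely $i\in A_t$ for all $t$. Entrywise, $e_j\Phi(t+1,s)\ge w_{jk}(t)\,e_k\Phi(t,s)$. So $j\in A_{t+1}$ and $w_{jk}(t)>0$ imply $k\in A_t$.

Obtain $\widetilde W(t)$ from $W(t)$ by zeroing the rows outside $A_{t+1}$. This process is stationary and ergodic, and satisfies the moment condition. By induction, for $s<t$, row $j$ of $\widetilde\Phi(t,s)$ equals that of $\Phi(t,s)$ if $j\in A_t$, and is zero otherwise. Hence the top exponent of $\widetilde W$ is at most 0.

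By Step 2 and Theorem 3.3(a), agent $i$ forgets under $\widetilde W$. By (2), $m_i(t,s)$ depends only on the rows $e_i\Phi(t,r)$, which are unchanged. So agent $i$ forgets under $W$, and therefore learns. ∎

**Proof of Corollary 4.2.** Let $V_i$ be the set of agents reachable from $i$. For $j\in V_i$, choose $k\ge0$ with $(W^k)_{ij}>0$. Then $|e_iW^{n+k}|\ge(W^k)_{ij}|e_jW^n|$, so $\gamma_i\ge\gamma_j$. The rows of $W$ indexed by $V_i$ are supported in $V_i$. Gelfand's formula now gives $\gamma_i=\max_{j\in V_i}\gamma_j=\log\rho_i$. Apply Theorem 4.1. ∎

### A.4 Proof of Theorem 5.1

Fix a sample path satisfying (4), and a well-mixed chamber on that path. Constants implicit in $\asymp$ and $O(\cdot)$ may depend on both, but not on the time indices.

**Step 1: Products are comparable to gain ratios.** For $t\ge s\ge t_0$, the rows of $\Phi(t,s)$ indexed by $C_t$ are supported in $C_s$. Let $\Psi(t,s)$ be the $C_t\times C_s$ block. Then $\Psi(t,s)=\Psi(t,r)\Psi(r,s)$ for $s\le r\le t$.

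No such block is zero, because it is a factor of the positive matrix $\Psi(s+kB,s)$ for large $k$. In particular, $G_s>0$.

Blocks spanning at most $B$ steps have entries at most $(NK)^B$. Those spanning exactly $B$ steps also have entries at least $1/K$. For $t\ge s+B$, consider
$$\Psi(t,s)=\Psi(t,t-B)\Psi(t-B,s)=\Psi(t,s+B)\Psi(s+B,s).$$
The first factorization shows that entries in the same column are comparable. The second shows that entries in the same row are comparable. Since $G_t=\mathbf 1^\top\Psi(t,s)\Psi(s,t_0)\mathbf 1$, we obtain
$$\Psi(t,s)_{ij}\asymp G_t/G_s\qquad(t\ge s+B).\tag{7}$$
In particular, $G_{t+B}\asymp G_t$.

**Step 2: The divergent case.** Fix $s\ge t_0$. By (2) and (7), uniformly in $i\in C_t$,
$$m_i(t,s)=O\left(\frac{|q_s|/G_s}{\sum_{r=t_0}^{t-B}r/G_r}\right)\longrightarrow0.$$
Now (3) gives the first claim.

**Step 3: An echo in the convergent case.** Assume $\sum_t t/G_t<\infty$, and choose $i_t\in C_t$. By (7), along a diagonal subsequence, $e_{i_t}\Phi(t,s)/G_t$ converges to some $u_s$ for every $s\ge t_0$. The vector $u_s$ is supported in $C_s$, and $u_{j,s}\asymp1/G_s$ there. The recursion $u_s=u_{s+1}W(s)$ passes to the limit, and we use it to define $u_s$ for $s<t_0$. Thus $u$ is an echo.

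For $i\in C_t$ and $t\ge t_0+B$, we have $q_{i,t}\asymp G_t$. The lower bound follows from (2) and (7). The upper bound follows from $u_{i,t}q_{i,t}\le\sum_s u_sp_s<\infty$.

**Step 4: Contraction.** Let $d_t$ be the range of $\{\hat\nu_{i,t}:i\in C_t\}$, and put $x_t=\max_{i\in C_t}|\hat\nu_{i,t}-\mu|$.

For large $t$ and $i\in C_{t+B}$, identity (2) expresses $\hat\nu_{i,t+B}$ as a convex combination of two kinds of terms.

- Each $\hat\nu_{j,t}$ with $j\in C_t$ has weight $\Psi(t+B,t)_{ij}\,q_{j,t}/q_{i,t+B}\ge\kappa$, for a constant $\kappa\in(0,1)$.
- The private means from times $t+1,\dots,t+B$ have total weight at most $\beta_t$, where $\beta_t=O(t/G_t)\to0$.

Fix $j_0\in C_t$ and replace each of these private means by $\hat\nu_{j_0,t}$. Each combination changes by at most $\beta_t(x_t+\eta_t)$. The resulting combinations all put weight at least $\kappa$ on $j_0$, so they differ by at most $(1-\kappa)d_t$. Hence
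$$d_{t+B}\le(1-\kappa)d_t+2\beta_t(x_t+\eta_t).\tag{8}$$
Since $x_t\le\eta_1$, it follows that $d_t\to0$. By Lemma A.1, the means in the chamber converge to $\nu_\infty=\mu+Z(u)$.

**Step 5: The limit is false.** Suppose $Z(u)=0$. Lemma A.1 gives $x_t\le d_t+o(\ell_t)$. Insert this into (8), and use $\beta_t\to0$ and $\eta_t=O(\ell_t)$. For large $t$,
$$d_{t+B}\le(1-\kappa/2)d_t+o(\ell_t).$$
Since $\ell_{t+B}/\ell_t\to1$, we eventually have
$$d_{t+B}/\ell_{t+B}\le(1-\kappa/4)\,d_t/\ell_t+o(1).$$
Thus $d_t=o(\ell_t)$, and so $x_t=o(\ell_t)$. This contradicts the second bound in (4). ∎

*Remark.* Theorem B.1 of Qiu et al. assumes primitive matrices with non-zero entries in $[L,U]$ and $\rho(W(t))\ge c>1$. It also assumes sufficiently slow variation of the matrices and of their normalized Perron vectors $v(t)$. The zero pattern is then constant, so the whole population is a well-mixed chamber. The entries of $v(t)$ are bounded below, so slow variation gives $v(t)\ge c^{-1/2}v(t+1)$. Hence $W(t)v(t)\ge c^{1/2}v(t+1)$, the gain grows exponentially, and Theorem 5.1 yields their conclusion.

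### A.5 Proof of Corollary 5.2

For $r\in\{1,2\}$ and $t\ge t_0=r$, put $C_t=\{1\}$ if $t-r$ is even, and $C_t=\{2,\dots,N\}$ otherwise. Each of these two chambers is well mixed with $B=2$. Its gain satisfies
$$G_{r+2n}=\prod_{j=0}^{n-1}g(r+2j),\qquad G_{r+2n+1}\asymp G_{r+2n}.$$
So $\sum_t t/G_t$ is finite exactly when $S_r$ is finite. The two chambers cover all agents at each time $t\ge2$, and every agent belongs to each chamber infinitely often. Apply Theorem 5.1. ∎

### A.6 Proof of Corollary 5.3

We use two standard facts about a bounded set of real matrices (Berger & Wang, 1992; Jungers, 2009, Chapter 2).

1. If $\hat\rho>1$, some finite product has spectral radius greater than 1.
2. If $\hat\rho\le1$ and there is no non-trivial common invariant subspace, the set of all finite products is bounded.

Suppose $\hat\rho(\mathcal W)>1$. Choose a product $W(n)\cdots W(1)$ with spectral radius $R>1$ and a non-negative left Perron vector $v$. Repeat these matrices periodically. Put $u_{1+kn}=R^{-k}v$ and fill in the other times by the recursion. This is an echo, so Theorem 3.3(b) shows that some agent fails to learn.

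Suppose $\hat\rho(\mathcal W)\le1$. Take a maximal chain $0=V_0\subsetneq\dots\subsetneq V_d=\mathbb R^N$ of subspaces invariant under right multiplication by $\mathcal W$. On each quotient $V_k/V_{k-1}$, the induced family has no non-trivial invariant subspace, and its joint spectral radius is at most 1. So its products are bounded.

Assume some $\mathcal W$-valued sequence has an echo $u$. Let $k\ge1$ be minimal such that all $u_t$ lie in $V_k$. We have $u_s=u_t\Phi(t,s)$ and $u_t\to0$. Boundedness of the induced products forces the image of every $u_s$ in $V_k/V_{k-1}$ to vanish, contradicting minimality. So there is no echo, and Theorem 3.3(a) gives learning under every rule. ∎
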